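# A GLOBAL COMPLEMENTARY VARIATIONAL PRINCIPLE FOR NONCONVEX SUBMODULAR FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

In this note we extend Daniel's complementary principle [6] to a class of nonconvex problems. Daniel assumes that the second derivative of $f$ is bounded below by a positive definite operator, and obtains a computable functional $f^*$ for which the gap $f-f^*$ bounds the error of an approximate minimizer. We allow the lower bound on the second derivative to be a negative constant $-M$ of any size. In exchange we assume that $f$ is submodular, as the functional in Daniel's examples is, and that the feasible set is a convex sublattice of an order interval of diameter $R$ in an $L^2$ space.

We give a lower bound $f^*$, built from finitely many trial functions, which reduces to Daniel's in the simplest case and yields error estimates of the same kind. A gap of at most $\varepsilon MR^2$ is reached by solving $O(\varepsilon^{-4}\log^4(1/\varepsilon))$ strongly convex problems. If $f$ grows quadratically away from its global minimizer, with condition number $\kappa$, then $O(\kappa^4\log^4(\kappa/\varepsilon))$ problems suffice, however many local minimizers there are. On a box, when $\nabla f$ is $M$-Lipschitz, these problems can be replaced by evaluations of $f$ and $\nabla f$ at the cost of one more logarithm. The counts are independent of the dimension, which may be infinite.

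For convex functionals, lower bounds of Daniel's type have since been averaged [7] and optimized [9]. For nonconvex scalar variational integrals, infinite-dimensional linear programs without a duality gap are known [4, 10]. The work closest to ours concerns submodular functions of $n$ real variables. Bach [3] extended to them the duality of Edmonds [8] and Lovász [11], in which separable minorants are generated by chains. Axelrod, Liu and Sidford [2] minimize such functions, when Lipschitz, with a number of function values nearly linear in $n$ and polynomial in $1/\varepsilon$. We know of no earlier count for this class, in gradients or convex subproblems, that is independent of $n$, and of none that is polylogarithmic in $1/\varepsilon$ under quadratic growth.

Chains and separable minorants are taken from [3, 8, 11]. We also use Topkis's monotonicity argument [13] and the multi-scale form [5] of the multiplicative weights method [1]. The new ingredients are a variant of Moreau's regularization [12] whose derivative is bounded pointwise by a multiple of its argument, and a schedule which produces a chain whose length does not depend on the dimension.

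## 2. THE MAIN THEOREM

Let $H=L^2(X,\mu)$ be real and ordered pointwise; $\vee$ and $\wedge$ denote maximum and minimum. A functional $F$ is *submodular* if
$$F(u\vee v)+F(u\wedge v)\le F(u)+F(v).$$
Let $f$ be real valued on a nonempty convex set $S\subset H$. Let $P$ be a nonnegative quadratic form, possibly zero or unbounded, on a subspace containing $S$. For $w$ in $S$ put $F_w(v)=f(v)-\frac12P(v-w)$. We assume the following for $F=f$ and for every $F=F_w$.

**(H1)** For a given $M\ge0$, the functional $F+\frac M2\|\cdot\|^2$, extended by $+\infty$ outside $S$, is convex and lower semicontinuous.

**(H2)** $S$ is closed under $\vee$ and $\wedge$, $F$ is submodular on $S$, and $S\subset[\alpha,\beta]$ for given $\alpha,\beta$ in $H$. We write $R=\|\beta-\alpha\|$.

Daniel's hypothesis corresponds to $M=0$ with $P$ positive definite.

A *chain of tangents* to $F$ consists of cuts $w_1\le\dots\le w_N$ in $S$, where $N\ge0$, and of one tangent for each cell $S_i=S\cap[w_i,w_{i+1}]$, $0\le i\le N$. Here $w_0=-\infty$ and $w_{N+1}=+\infty$. A tangent is a pair $z_i\in S_i$, $\zeta_i\in H$ such that
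$$F(v)\ge F(z_i)+\langle\zeta_i,v-z_i\rangle-\tfrac M2\|v-z_i\|^2\qquad(v\in S_i).\tag{1}$$
By (H1), one may take $\zeta_i=\nabla F(z_i)$ whenever this gradient exists in $H$. With $[v]_i=(v\vee w_i)\wedge w_{i+1}$, the chain defines
$$q(v)=\sum_{i=0}^N\Big\{F(z_i)+\langle\zeta_i,[v]_i-z_i\rangle-\tfrac M2\|[v]_i-z_i\|^2\Big\}-\sum_{i=1}^NF(w_i).\tag{2}$$

A *trial system* $\tau$ consists of a point $w$ in $S$, finitely many chains of tangents to $F_w$, an element $\zeta$ of $H$, and a point $v_\tau$ minimizing $\frac12P(v-w)+\langle\zeta,v\rangle$ over $S$. If $\zeta=0$ we take $v_\tau=w$. Writing $\bar q$ for the mean of the functionals (2), we define
$$f^*(\tau)=\tfrac12P(v_\tau-w)+\langle\zeta,v_\tau\rangle+\inf_{\alpha\le v\le\beta}\big\{\bar q(v)-\langle\zeta,v\rangle\big\}.$$
The infimum is computed pointwise, by minimizing a piecewise quadratic function of one real variable at each $x$ and integrating. For $M=0$ and a single chain with $N=0$, $z_0=w$ and $\zeta=\zeta_0=\nabla f(w)$, the expression in braces is constant. Then (H2) is not needed, and $f^*(\tau)$ is exactly Daniel's $f^*(w)$.

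By an *auxiliary problem* we mean the minimization of $F$ plus the integral of an explicit piecewise quadratic function of $v(x)$, the sum being strongly convex, over $S$, $S\cap\{v\ge w\}$ or $S\cap\{v\le w\}$. Pointwise operations and integrations over $X$ are not counted. All constants implied by $O$ are absolute.

**Theorem 1.** *Assume (H1) and (H2).*

*(a) Every trial system satisfies $f(v)\ge f^*(\tau)+\frac12P(v-v_\tau)$ for all $v$ in $S$. Hence, if $\hat u$ minimizes $f$ over $S$, then for all $u$ in $S$*
$$f(u)-f^*(\tau)\ge\tfrac12P(\hat u-v_\tau),\qquad f(u)-f^*(\tau)\ge\tfrac18P(\hat u-u).$$

*(b) Let $M>0$, $P=0$ and $0<\varepsilon\le\frac12$. By solving $O(\varepsilon^{-4}\log^4(1/\varepsilon))$ auxiliary problems one can construct a trial system, with $v_\tau=w$, such that*
$$f(w)-f^*(\tau)\le\varepsilon MR^2.\tag{3}$$
*In particular $\sup f^*=\inf_Sf$.*

*(c) Let $M>0$ and $0<\varepsilon\le\frac12$. Suppose that $P\ge a\|\cdot\|^2$ with $a>0$, and that for some $\hat u$ in $S$ and $0<\delta\le1$*
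$$f(v)-f(\hat u)\ge(\tfrac12+\delta)P(v-\hat u)\qquad(v\in S).\tag{4}$$
*Put $\kappa=\delta^{-1}\max(2,M/a)$. Then a trial system with $v_\tau=w$ satisfying (3) can be constructed by solving $O(\kappa^4\log^4(\kappa/\varepsilon))$ auxiliary problems. The construction uses $\kappa$ but not $\hat u$.*

Proof: **Step 1: part (a).** Apply submodularity to $v$ and $w_1$, then to $v\vee w_1$ and $w_2$, and so on. This gives
$$F(v)\ge\sum_{i=0}^NF([v]_i)-\sum_{i=1}^NF(w_i).\tag{5}$$
By (1) it follows that $F_w\ge\bar q$ on $S$, and so
$$f(v)\ge\{\bar q(v)-\langle\zeta,v\rangle\}+\{\tfrac12P(v-w)+\langle\zeta,v\rangle\}.$$
Since $S$ is convex, the second expression in braces exceeds its value at $v_\tau$ by at least $\frac12P(v-v_\tau)$. This proves the first assertion. Consequently $f(u)-f^*(\tau)$ dominates both $\frac12P(\hat u-v_\tau)$ and $\frac12P(u-v_\tau)$. The last estimate follows from $P(\hat u-u)\le2P(\hat u-v_\tau)+2P(u-v_\tau)$.

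From now on we divide $f$ and $P$ by $M$, so that $M=1$. Steps 2–4 establish the following one-sided statement.

*Claim. Let $g$ satisfy (H1) and (H2) on a set $S'$ with $0\in S'\subset[0,b]$, and let $0<\omega\le\eta\le1/72$. With $O(\eta^{-4}\log^3(1/\omega))$ auxiliary problems one can find $h\in S'$ and $T$ chains of tangents to $g$, with $T$ depending only on $\eta$ and $\omega$, such that*
$$\inf_{0\le v\le b}\bar q(v)\ge g(h)-72\eta\|h\|^2-11\omega\|b\|^2.\tag{6}$$

We may discard the set where $b=0$.

**Step 2: a regularization.** For real $u,v\ge0$ let
$$D(u,v)=\begin{cases}2(v-u)^2,&v\le2u,\\ v^2-2u^2,&v\ge2u.\end{cases}$$
This function is $C^1$, with $D_u=4\max(u-v,-u)$ and $D_v=\min(4(v-u),2v)$. Inspection of the two pieces shows that:

- $D(u,u)=0$ and $D(u,v)\ge(u-v)^2$;
- $|D_u|\le4u$, $D_{uu}\le4$ and $D_{vv}\ge2$;
- $D_u$ is nonincreasing in $v$, so $D$ is submodular;
- $D+2u^2-\frac12v^2$ is jointly convex, its two Hessians being $\begin{pmatrix}8&-4\\-4&3\end{pmatrix}$ and $\begin{pmatrix}0&0\\0&1\end{pmatrix}$.

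Given $0=u_0\le u_1\le\dots\le u_N=b$ in $H$, let $v_i$ minimize the strongly convex functional $g(v)+\int D(u_i,v)\,d\mu$ over $S'$. By submodularity of $g$ and $D$, replacing the pair $v_i,v_{i+1}$ by $v_i\wedge v_{i+1}$, $v_i\vee v_{i+1}$ does not increase the sum of their two objectives. Uniqueness of the minimizers therefore gives $v_i\le v_{i+1}$. The optimality condition shows that $\zeta_i=-D_v(u_i,v_i)$ satisfies (1) for $g$ on all of $S'$, with $z_i=v_i$. We thus have a chain of tangents with cuts $v_1,\dots,v_N$.

For use in Theorem 2 we shall assume only that the $v_i\in S'$ increase, that the pairs $v_i,\zeta_i$ satisfy (1) on $S'$, and that the residuals $r_i=\zeta_i+D_v(u_i,v_i)$ obey
$$\sum_{i=0}^N\|r_i\|\le\omega\|b\|.\tag{7}$$
Put
$$G_i=g(v_i)+\int D(u_i,v_i)\,d\mu,\qquad\xi_i=D_u(u_i,v_i).$$

Fix $x$ and $0\le s\le b(x)$. Let $u_i+d_i$ be the projection of $s$ on the $i$-th interval determined by the cuts $u_1(x),\dots,u_N(x)$. Let $v_i+e_i$ be its projection on the $i$-th interval determined by $v_1(x),\dots,v_N(x)$. Define
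$$U(x,s)=\sum_{i=0}^N(\xi_id_i-2d_i^2),\qquad V(x,s)=\sum_{i=0}^N(\zeta_ie_i-\tfrac12e_i^2).$$
Then $q(v)=g(v_0)+\int V(x,v(x))\,d\mu$. Apply (5) to $D$ at the point $(s,s)$, with cuts $(u_i,v_i)$, and then use the joint convexity in each cell:
$$0=D(s,s)\ge D(0,v_0)+\sum_{i=0}^N\big\{\xi_id_i+(r_i-\zeta_i)e_i-2d_i^2+\tfrac12e_i^2\big\}.$$
Since $|e_i|\le b$, integration and (7) give
$$q(v)\ge G_0+\int U(x,v(x))\,d\mu-\omega\|b\|^2\qquad(0\le v\le b).\tag{8}$$

For $u_i<s<u_{i+1}$ we have $|\partial_sU|=|\xi_i-4(s-u_i)|\le4s$. Therefore
$$U(x,0)=0,\qquad|U(x,s)-U(x,s')|\le2|s^2-s'^2|.\tag{9}$$

Finally, (1) and $D_{vv}\ge2$ show that $r_{j+1}$ is a subgradient of $g+\int D(u_{j+1},\cdot)\,d\mu$ at $v_{j+1}$. Comparing with $v_j$ and using $D_{uu}\le4$, we find
$$G_{j+1}\le G_j+\langle\xi_j,u_{j+1}-u_j\rangle+2\|u_{j+1}-u_j\|^2+\|r_{j+1}\|\,\|b\|.$$
Summation over $j<i$ yields
$$G_0+\int U(x,u_i(x))\,d\mu\ge G_i-4\sum_{j<i}\|u_{j+1}-u_j\|^2-\omega\|b\|^2.\tag{10}$$

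**Step 3: a schedule.** Let $K$ be the least integer with $(1+\eta)^{2(K-1)}\ge1/\omega$. Introduce the levels
$$s_0=0,\qquad s_k(x)=(1+\eta)^{k-K}b(x)\quad(1\le k\le K).$$
Then $s_1^2\le\omega b^2$, and $(s_k-s_{k-1})^2\le\frac\eta2(s_k^2-s_{k-1}^2)$ for $k\ge2$. Put
$$\rho=1-\frac{\eta}{K+1},\qquad N=K+\big\lceil(K+1)\eta^{-1}\log(1/\omega)\big\rceil.$$
Thus $N=O(\eta^{-2}\log^2(1/\omega))$. Define probabilities, independent of $x$, by $\pi_i=\rho^i-\rho^{i+1}$ for $0\le i<N$ and $\pi_N=\rho^N$.

Suppose that measurable weights $p_k(x)\ge0$ with $\sum_{k=1}^Kp_k\le1$ are given. Write
$$\phi_k=\sum_{j\ge k}p_j,\qquad Q=\sum_kp_ks_k^2=\sum_k\phi_k(s_k^2-s_{k-1}^2).$$
Let $m_k(x)$ be the least integer $m\ge0$ with $\rho^m\le\max(\phi_k(x),\omega)$, and let $\sigma_k=k+m_k$. Then $1\le\sigma_1<\dots<\sigma_K\le N$. Since $\rho^{K+1}\ge1-\eta$, we also have
$$(1-\eta)\phi_k\le\rho^{\sigma_k}\le\phi_k+\omega.\tag{11}$$

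Set $u_i(x)=s_k(x)$ for $\sigma_k(x)\le i<\sigma_{k+1}(x)$, where $\sigma_0=0$ and $\sigma_{K+1}=\infty$. Apply Step 2 to this sequence. Each point rises by at most one level at each step, so
$$\sum_{j<i}(u_{j+1}-u_j)^2\le\omega b^2+\tfrac\eta2u_i^2.$$
Hence (10) becomes
$$G_0+\int U(x,u_i)\,d\mu\ge G_i-2\eta\|u_i\|^2-5\omega\|b\|^2.\tag{12}$$

Suppressing $x$ and summing by parts, we have
$$\sum_i\pi_iU(u_i)=\sum_k\rho^{\sigma_k}\{U(s_k)-U(s_{k-1})\}.$$
The sum $\sum_kp_kU(s_k)$ is given by the same expression with $\phi_k$ in place of $\rho^{\sigma_k}$. These identities also hold with $s^2$ in place of $U(s)$. By (9) and (11),
$$\sum_kp_kU(s_k)\ge\sum_i\pi_iU(u_i)-2\eta Q-2\omega b^2,\qquad Q\le2\sum_i\pi_iu_i^2.\tag{13}$$

**Step 4: choice of the weights.** At each $x$, define for $y\in\mathbb R^K$
$$\Phi(y)=\min_{\nu\ge0}\Big\{\nu+\frac{\omega}{\eta K}\sum_{k=1}^Ks_k^2\exp\Big(-\frac{\eta(y_k+\nu)}{s_k^2}\Big)\Big\}.$$
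With the unique minimizing $\nu$, put
$$p_k(y)=\frac\omega K\exp\Big(-\frac{\eta(y_k+\nu)}{s_k^2}\Big).$$
These weights are measurable in $x$ whenever $y$ is, and the optimality condition for $\nu$ gives $\sum_kp_k\le1$. Clearly $\Phi\ge0$ and $\Phi(0)\le\omega b^2/\eta$. From $e^z\ge z$ we obtain
$$\Phi(y)\ge-y_k-\eta^{-1}s_k^2\log(K/\omega)\qquad(1\le k\le K).\tag{14}$$
If $|\ell_k|\le3s_k^2$ for all $k$, we may keep the same $\nu$ and use $e^{-z}\le1-z+z^2$ for $|z|\le1$. This gives
$$\Phi(y+\ell)\le\Phi(y)-\sum_kp_k\ell_k+9\eta Q.\tag{15}$$

Start from $y=0$ and repeat the following $T=\lceil\eta^{-2}\log(K/\omega)\rceil$ times. Construct the chain of Step 3 from the weights $p_k(y)$. Then add to each $y_k$ the quantity
$$\ell_k=U(s_k)-6\eta s_k^2,$$
which satisfies $|\ell_k|\le3s_k^2$ by (9). This requires $T(N+1)=O(\eta^{-4}\log^3(1/\omega))$ auxiliary problems.

Let a bar denote the mean over the $T$ repetitions. Sum (15), divide by $T$, and use (14), or $\Phi\ge0$ when $k=0$. For $0\le k\le K$ we get
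$$\bar U(s_k)-5\eta s_k^2\ge\overline{\textstyle\sum_jp_jU(s_j)-15\eta Q}-\omega b^2.$$
For $s_k\le s\le s_{k+1}$, (9) gives $\bar U(s)\ge\bar U(s_k)-5\eta s_k^2-2\omega b^2$. Together with (13), this shows that
$$\min_{0\le s\le b}\bar U(s)\ge\overline{\textstyle\sum_i\pi_i\{U(u_i)-34\eta u_i^2\}}-5\omega b^2.$$
Integrating, and using (8) and (12), we obtain
$$\inf_{0\le v\le b}\bar q(v)\ge\overline{\textstyle\sum_i\pi_i\{G_i-36\eta\|u_i\|^2\}}-11\omega\|b\|^2.$$
Now $G_i\ge g(v_i)+\|u_i-v_i\|^2$ and $72\eta\le1$. Hence
$$G_i-36\eta\|u_i\|^2\ge g(v_i)-72\eta\|v_i\|^2.$$
Choose $h$ to minimize the right side among all the computed $v_i$. This proves (6).

**Step 5: parts (b) and (c).** Put $\theta=72\eta$ and $\gamma=11\omega R^2$. Given $w\in S$ and $F=f$ or $F=F_w$, apply the Claim to the two functionals
$$g_\pm(h)=F(w\pm h)\quad\text{on}\quad\{h\ge0:\ w\pm h\in S\},$$
with $b_+=\beta-w$ and $b_-=w-\alpha$. Note that $\|b_+\|^2+\|b_-\|^2\le R^2$. Call the resulting points $u_\pm=w\pm h_\pm$.

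Join the $t$-th chain on one side to the $t$-th chain on the other, with an additional cut at $w$. The result is a chain of tangents to $F$ for which
$$q(v)=q_+((v-w)^+)+q_-((w-v)^+)-f(w).$$
With $\zeta=0$ these chains form a trial system, the quadratic form being zero when $F=f$. By (6),
$$f(w)-f^*(\tau)\le\sum_\pm\big\{f(w)-F(u_\pm)+\theta\|u_\pm-w\|^2\big\}+\gamma.\tag{16}$$
We call this computation a *round*.

Write $E(v)=f(v)-\inf_Sf$. As the first $w$ take the minimizer of $f+\|\cdot-\alpha\|^2$ over $S$, so that $E(w)\le R^2$. After a round with $F=f$, replace $w$ by the point $w'$ among $w,u_+,u_-$ at which $f$ is least. By (a), the left side of (16) is at least $E(w)$.

For (b), take $\theta=\varepsilon/11$ and $\omega=\eta$, so that $\gamma\le\theta R^2$. Then (16) gives
$$E(w)\le f(w)-f^*(\tau)\le2E(w)-2E(w')+3\theta R^2.$$
Thus $E(w')\le\frac12E(w)+\frac32\theta R^2$. After $\lceil\log_2(1/\theta)\rceil$ rounds we have $E(w)\le4\theta R^2$. The next round has gap at most $11\theta R^2$, which is (3).

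For (c), take $\theta=1/(32\kappa)$, so that $\theta\le\delta a/32$, and take $\omega=\varepsilon\eta$. By (4), $E(v)\ge\frac a2\|v-\hat u\|^2$, whence $\theta\|u-w\|^2\le\frac18(E(u)+E(w))$ for $u$ in $S$. For a round with $F=f$, (16) therefore gives
$$E(w)\le\tfrac94E(w)-\tfrac74E(w')+\gamma,$$
that is, $E(w')\le\frac57E(w)+\frac47\gamma$. After $O(\log(1/\omega))$ rounds we have $E(w)\le3\gamma$.

Now perform one round with $F=F_w$. Put $A=\frac12+\delta$ and $B=\frac12+\frac\delta2\le1$. For $u$ in $S$, (4) and the triangle inequality for $P^{1/2}$ give
$$\begin{aligned}F_w(u)-\theta\|u-w\|^2&\ge f(\hat u)+AP(u-\hat u)-BP(u-w)\\&\ge f(\hat u)-\frac{AB}{A-B}P(w-\hat u)\ \ge\ f(\hat u)-\frac2\delta E(w).\end{aligned}$$
By (16),
$$f(w)-f^*(\tau)\le(2+4/\delta)E(w)+\gamma\le19\kappa\gamma\le\varepsilon R^2.$$
In both cases the stated count is the number of rounds multiplied by the count in the Claim.

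Q.E.D.

Remarks:

i) Part (a) does not use (4), so the computed error bounds are valid even if the constants in (4) have been guessed wrongly. Conversely, suppose that a minimizer $\hat u$ exists and that $\sup f^*=f(\hat u)$ for a given $P$. Then (a) shows that $P(v_\tau-\hat u)\to0$ along a maximizing sequence, and hence that $f(v)-f(\hat u)\ge\frac12P(v-\hat u)$ on $S$. Thus (4) is necessary apart from the margin $\delta$.

ii) Submodularity cannot simply be omitted. Let $X=(0,1)$, $S=\{|u|\le1\}$ and $f_0=\|u\|^2$, and let $e_j$ be the Rademacher functions. Fix a smooth $\psi$ supported in $[-\frac14,\frac14]$ with $\psi(0)=1$. The functionals $f_j=f_0-2\psi(\|u-e_j\|^2)$ satisfy (H1) with a common $M$, and $f_j(e_j)=-1$. They differ from $f_0$ only on pairwise disjoint closed balls. Any lower bound which is valid under (H1) alone, and which inspects $f$ only near finitely many points, is therefore at most $-1$ for $f_0$, whose minimum is $0$.

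iii) A power of $\kappa$ and a logarithm are unavoidable for such bounds, even on the real line, where every function is submodular. Take $S=[0,1]$, $M=1$ and $f_0=as^2$ with $a$ small. Subtracting $2ac^2\psi((s-c)/(C\sqrt a\,c))$, for a suitable absolute constant $C$, preserves (H1) and produces the value $-ac^2$ at $s=c$. For $\varepsilon\le a/4$ there are at least a constant times $a^{-1/2}\log(a/\varepsilon)$ such perturbations with disjoint supports and $ac^2>\varepsilon$. Each support must be inspected before a gap $\varepsilon$ can be certified. So, in contrast with the convex case, $\sup f^*$ need not be attained. The same example on $[0,\infty)$ shows that the bounds $\alpha,\beta$ cannot be omitted. We do not claim that the exponents in Theorem 1 are optimal.

iv) Daniel's functional requires only a gradient and a quadratic problem, whereas our auxiliary problems contain $f$ itself. The next theorem removes this difference when $f$ is quadratic up to a smooth term.

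**Theorem 2.** *In Theorem 1(b) or (c), suppose also that each $F$ is a sum $F_1+F_2$, where $F_1$ is convex, lower semicontinuous and submodular on $S$, and $F_2$ is submodular on $H$ with an $M$-Lipschitz gradient. Then (3) can be reached in $O(\varepsilon^{-4}\log^5(1/\varepsilon))$ or $O(\kappa^4\log^5(\kappa/\varepsilon))$ steps, respectively. Each step uses a bounded number of evaluations of $F$ and $\nabla F_2$, and one minimization of $F_1$ plus a positive multiple of $\|\cdot\|^2$ plus a linear term over $S$, $S\cap\{v\ge w\}$ or $S\cap\{v\le w\}$. If $F_1=0$ and $S=[\alpha,\beta]$, this minimization is a pointwise truncation.*

Proof: Again let $M=1$, and split $g=g_1+g_2$ accordingly, with $g_1=+\infty$ outside $S'$.

We first show that $v\mapsto v-\nabla g_2(v)$ preserves order. Differentiating the submodular inequality shows that, for $d\ge0$,
$$\nabla g_2(v+d)\le\nabla g_2(v)\quad\text{on }\{d=0\}.$$
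Let $Y=\{\nabla g_2(v+d)-\nabla g_2(v)>d\}$. Since $d-d1_Y$ is nonnegative and vanishes on $Y$, we have on $Y$
$$\nabla g_2(v+d1_Y)-\nabla g_2(v)\ge\nabla g_2(v+d)-\nabla g_2(v)>d.$$
This contradicts the Lipschitz bound unless $Y$ is null.

It follows that
$$\Gamma_u(v)=v-\tfrac15\{\nabla g_2(v)+D_v(u,v)\}=\tfrac15\{v-\nabla g_2(v)+\max(4u,2v)\}$$
preserves order in both $u$ and $v$, and is $\frac45$-Lipschitz in $v$. Let $\Pi(y)$ minimize $g_1+\frac52\|\cdot-y\|^2$. The map $\Pi$ is nonexpansive, and it preserves order by the argument in Step 2.

For each $i$, iterate $v^{j+1}=\Pi(\Gamma_{u_i}(v^j))$ from $v^0=0$, and take $v_i=v^{n+1}$, with the same $n$ for all $i$. Then the $v_i$ increase with $i$. Since $5(\Gamma_{u_i}(v^n)-v_i)$ is a subgradient of $g_1$ at $v_i$, the slope
$$\zeta_i=5(\Gamma_{u_i}(v^n)-v_i)+\nabla g_2(v_i)$$
satisfies (1) on $S'$. Its residual is $r_i=5(\Gamma_{u_i}(v^n)-\Gamma_{u_i}(v^{n+1}))$, so that $\|r_i\|\le4(\frac45)^n\|b\|$. Hence (7) holds with $n=O(\log(1/\omega))$.

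For the starting point, write $f=F_1+F_2$ and minimize $F_1(v)+\langle\nabla F_2(\alpha),v\rangle+\frac12\|v-\alpha\|^2$ over $S$. The Lipschitz bound shows that the minimizer $w$ satisfies $f(w)\le f(v)+\|v-\alpha\|^2$ for all $v$ in $S$. Thus $E(w)\le R^2$, and the rest of the proof of Theorem 1 applies unchanged.

Q.E.D.

## 3. EXAMPLES

A) Let $\Omega\subset\mathbb R^n$ be bounded and open, let $\alpha\le0\le\beta$ be constants, and consider
$$f(u)=\frac12\int_\Omega|\nabla u|^2dx+\int_\Omega\int_0^{u(x)}c(x,s)\,ds\,dx,\qquad S=\{u\in H_0^1(\Omega):\alpha\le u\le\beta\}.$$
Suppose that $c$ is measurable in $x$ and $C^1$ in $s$, with $c(\cdot,0)\in L^2$ and $|c_s|\le M$. For $\Omega=(0,1)$, Daniel's first example requires $\inf c_s>-\pi^2$; here $M$ is arbitrary.

Take $H=L^2(\Omega)$ and $P(e)=\lambda\|\nabla e\|^2$ with $0\le\lambda<1$. Let $F_2$ be the second term of $f$. Both $F_2$ and the remaining quadratic part $F_1$ satisfy the submodular inequality with equality, and $F_1$ is convex and lower semicontinuous. Thus Theorems 1 and 2 apply. Each step is an obstacle problem with a linear, constant-coefficient operator, and the error estimate is
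$$\frac\lambda2\int_\Omega|\nabla(\hat u-w)|^2dx\le f(w)-f^*(\tau).$$

Suppose now that the global minimizer $\hat u$ is unique and that
$$\int_\Omega\{|\nabla d|^2+c_s(x,\hat u)d^2\}\,dx>0\qquad\text{for all nonzero }d\in H_0^1(\Omega).$$
We show that (4) then holds with $\delta=\frac12$ for some $\lambda>0$. Otherwise there are $e_j\ne0$ with $\hat u+e_j\in S$ and $E(\hat u+e_j)=o(\|\nabla e_j\|^2)$. Taylor's formula and the optimality of $\hat u$ give
$$E(\hat u+e_j)\ge\frac12\|\nabla e_j\|^2+\int_\Omega\int_0^1(1-t)\,c_s(x,\hat u+te_j)\,e_j^2\,dt\,dx.$$
Since $\|e_j\|\le R$, the norms $\|\nabla e_j\|$ are bounded, and so $E(\hat u+e_j)\to0$. Compactness and uniqueness give $e_j\to0$ in $L^2$. Along a subsequence, $e_j\to0$ almost everywhere and $e_j/\|\nabla e_j\|$ converges in $L^2$ to some $d\in H_0^1$ with $\|\nabla d\|\le1$. Dividing by $\|\nabla e_j\|^2$ and passing to the limit yields $1+\int c_s(x,\hat u)d^2\,dx\le0$, a contradiction.

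For such a problem, therefore, the global minimizer is located and certified to accuracy $\varepsilon$ in the energy norm by a number of quadratic problems polylogarithmic in $1/\varepsilon$.

B) The theorems do not require $f$ to be a variational integral. Let $S$ be a box in $\mathbb R^n$, and let $f\in C^2(\mathbb R^n)$ satisfy
$$\|f''\|\le L,\qquad\partial_i\partial_jf\le0\quad(i\ne j),\qquad f(v)-f(\hat u)\ge a\|v-\hat u\|^2\quad(v\in S).$$
Take $P=a\|\cdot\|^2$, $\delta=\frac12$, $M=L+a$ and $F_1=0$, so that $\kappa=O(1+L/a)$. By Theorem 2, $O(\kappa^4\log^5(\kappa/\varepsilon))$ evaluations of $f$ and $\nabla f$ produce a point $w$ together with the certified bound
$$f(w)-f(\hat u)\le f(w)-f^*(\tau)\le\varepsilon MR^2,$$
whatever the value of $n$.

The growth condition does not exclude local minima. For instance, $\sum_i(v_i^2+10\sin^2v_i)$ on $[-4,4]^n$ satisfies the hypotheses with $L=22$ and $a=1$, and has at least $3^n$ local minimizers. The hypotheses persist, with a larger $L$, when any coupling $\sum_{i,j}k_{ij}(v_i-v_j)^2$ with $k_{ij}\ge0$ is added.

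## 4. REFERENCES

1. Arora, S., Hazan, E., Kale, S., "The multiplicative weights update method: a meta-algorithm and applications," Theory of Computing, vol. 8 (2012), 121–164.
2. Axelrod, B., Liu, Y. P., Sidford, A., "Near-optimal approximate discrete and continuous submodular function minimization," Proc. ACM-SIAM Symp. on Discrete Algorithms (2020).
3. Bach, F., "Submodular functions: from discrete to continuous domains," Math. Program., vol. 175 (2019), 419–459.
4. Bouchitté, G., Fragalà, I., "A duality theory for non-convex problems in the calculus of variations," Arch. Ration. Mech. Anal., vol. 229 (2018), 361–415.
5. Bubeck, S., Devanur, N. R., Huang, Z., Niazadeh, R., "Multi-scale online learning: theory and applications to online auctions and pricing," J. Mach. Learn. Res., vol. 20 (2019).
6. Daniel, J. W., "A simple, global, complementary variational principle," Computer Sciences Tech. Rept. #63, University of Wisconsin (1969).
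7. Drusvyatskiy, D., Fazel, M., Roy, S., "An optimal first order method based on optimal quadratic averaging," SIAM J. Optim., vol. 28 (2018), 251–271.
8. Edmonds, J., "Submodular functions, matroids, and certain polyhedra," in Combinatorial Structures and Their Applications, Gordon and Breach, New York, 1970, 69–87.
9. Florea, M. I., Nesterov, Yu., "An optimal lower bound for smooth convex functions," arXiv:2404.18889 (2024).
10. Korda, M., Ríos-Zertuche, R., "The gap between a variational problem and its occupation measure relaxation," arXiv:2205.14132 (2022).
11. Lovász, L., "Submodular functions and convexity," in Mathematical Programming: The State of the Art, Springer, Berlin, 1983, 235–257.
12. Moreau, J.-J., "Proximité et dualité dans un espace hilbertien," Bull. Soc. Math. France, vol. 93 (1965), 273–299.
13. Topkis, D. M., "Minimizing a submodular function on a lattice," Oper. Res., vol. 26 (1978), 305–321.
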